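# The slope-dependent bias of robust three-step estimators in semi-functional partial linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust three-step estimators smooth the response and each real covariate separately, and then regress residuals on residuals. Since a robust smoother is not additive, their error depends on the slope being estimated, although their known limit law does not. We determine this dependence for smooth increasing scores, symmetric errors, and symmetric covariate noise with all moments finite. With about $k\gg\ln n$ curves per neighbourhood, the estimator has an explicit bias of size $O(1/k)$. For independent normal noises, an $M$-regression step and scores with unimodal derivatives, this bias pulls every nonzero slope towards zero. Each repetition of the procedure on its own residuals multiplies the bias by an explicit matrix of size $O(1/k)$. For $\eta$-Hölder operators and curves of fractal order $\nu$, $m$ passes therefore give the usual root-$n$ limit law when $\eta/\nu>m/(4m-2)$. For these estimators the threshold is sharp in the worst case.

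*AMS subject classifications:* 62G35, 62G08, 62G20

*Keywords:* Attenuation, Functional data, Partial linear models, Regression equivariance, Robust smoothing

## 1. Introduction

The semi-functional partial linear model of Aneiros-Pérez and Vieu [1] explains a response through $Y=\beta^\top\mathbf Z+g(X)+\epsilon$, where $\mathbf Z\in\mathbb R^p$ and $X$ lies in a semi-metric space. Following Robinson [15] and Speckman [17], one estimates $\beta$ by smoothing $Y$ and $\mathbf Z$ on $X$ and regressing one set of residuals on the other. Bianco and Boente [3] made both operations robust for real $X$, and Boente and Vahnovan [6] did so for functional $X$. Theorem 3.2 of [6] gives a centred normal limit that involves neither $\beta$ nor the smoother. It requires the number $k$ of curves in a neighbourhood to dominate $\sqrt n$ times an entropy factor.

The robust version gives up a property of the classical one. With linear smoothers, adding $\gamma^\top\mathbf Z$ to the response adds $\gamma$ to the estimate. A robust smooth of a sum is not the sum of the smooths, so the error of the robust estimator is a function of the unknown slope. We ask what this function is, and what happens if the estimator is run again on its own residuals, whose slope is nearly zero.

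Under the smoothness, symmetry and moment assumptions of Section 3, we obtain three answers.

* We expand the estimator after any number $m$ of passes, for all bandwidths $h\to0$ with $k/\ln n\to\infty$. The slope enters through one explicit term of size $O(k^{-m})$. No entropy condition and no rate for the scale estimators are needed.
* For independent normal noises, an $M$-regression step and scores with unimodal derivatives, this term shrinks every nonzero slope. If $\beta\neq0$ and the smoothing bias is negligible, the limit law of [6] then holds if and only if $k^m/\sqrt n\to\infty$.
* We find the exact worst-case rate for each $m$. For Lipschitz operators and a semi-metric of dimension 1, 2 or 3, the number of passes needed to guarantee that limit law is respectively 1, 2 or 3.

The bias formula also agrees with a pattern in the simulations published in [6].

Several earlier works are close to ours. Linton [13] gave second-order expansions for linear smoothers. Donald and Newey [11] and Cattaneo et al. [10] studied least squares series estimators with many terms, and Cattaneo et al. [9] studied pairwise difference estimators with small bandwidths. In the partial linear model these estimators are regression equivariant, so our question does not arise for them. Cattaneo and Jansson [8] identified "leave-in" and "nonlinearity" biases of order $1/k$ in general kernel-based two-step estimators; see also Newey and Robins [14]. The two parts of our first-pass bias are of those types. Our contribution is their form and sign for robust partialling-out, their contraction under iteration, and the resulting thresholds. In panel data, Aquaro and Čížek [2] pointed out the lack of equivariance of the median centring of Bramati and Croux [7]. Smoothing the partial residuals was proposed in [4,6] to estimate $g$, and the fixed points of our iteration solve an equation resembling the profile equation of Boente et al. [5].

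Section 2 defines the estimators. Section 3 contains the asymptotic results, and Section 4 compares them with the published simulations. The proofs are in the Appendix.

## 2. The estimators

We work in model (9) of [6]. The observations are i.i.d. and satisfy
$$Y_i=\beta^\top\mathbf Z_i+g(X_i)+\epsilon_i,\qquad \mathbf Z_i=\boldsymbol\phi(X_i)+\mathbf u_i,\qquad 1\le i\le n,\tag{1}$$
where $X_i$, $\mathbf u_i$ and $\epsilon_i$ are independent and $X_i$ lies in a semi-metric space $(\mathcal H,d)$. A generic copy of $\mathbf u_i$ is written $\mathbf u=(u_1,\dots,u_p)^\top$. Given a kernel $K$ and a deterministic bandwidth $h$, put
$$w_{ij}=K\{d(X_i,X_j)/h\}\Big/\sum_{j'}K\{d(X_i,X_{j'})/h\}.$$
Let $\psi,\psi_1$ be score functions, $w_2\ge0$ a weight function, and $\chi(\mathbf u)=w_2(\|\mathbf u\|)\mathbf u$. Let $\hat s_0,\dots,\hat s_p,\hat\sigma$ be scale estimators, and write $Z_{j0}=Y_j$.

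**Step 1.** For $0\le\ell\le p$, let $\hat\phi_\ell(X_i)$ be the root $a$ of $\sum_jw_{ij}\psi\{(Z_{j\ell}-a)/\hat s_\ell\}=0$. Set $\hat r_i=Y_i-\hat\phi_0(X_i)$ and $\hat{\mathbf u}_i=\mathbf Z_i-\hat{\boldsymbol\phi}(X_i)$.

**Step 2.** Let $\hat\beta$ solve $\sum_i\psi_1\{(\hat r_i-\hat\beta^\top\hat{\mathbf u}_i)/\hat\sigma\}\chi(\hat{\mathbf u}_i)=0$.

The third step of the procedure estimates $g$ and plays no role here.

Put $\hat\beta^{(1)}=\hat\beta$. Given $\hat\beta^{(m)}$, run Steps 1 and 2 with the responses $Y_i-\mathbf Z_i^\top\hat\beta^{(m)}$, using $\hat\sigma$ in place of $\hat s_0$ and changing nothing else. Adding the result to $\hat\beta^{(m)}$ defines $\hat\beta^{(m+1)}$. With linear smoothers, the further passes would change nothing.

We say that the model is *normal* if $\epsilon,u_1,\dots,u_p$ are independent centred normal variables. Their positive standard deviations are then denoted by $\sigma_0,s_1,\dots,s_p$, and
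$$s_0^2=\sigma_0^2+\sum_{\ell=1}^p\beta_\ell^2s_\ell^2,\qquad \rho_\ell=\beta_\ell s_\ell/s_0 .$$
Independence of the coordinates of a normal $\mathbf u$ is already implied by assumption N8 of [6].

The following finite-sample fact shows that the phenomenon is not peculiar to $M$-smoothers. It rests on the classical Hermite argument of Lancaster [12].

**Proposition 2.1.** *Let the model be normal with $g=0$ and $\boldsymbol\phi=0$, and condition on the curves. Let $R:\mathbb R^n\to\mathbb R^n$ be the residual map of any smoother such that $R(cy)=cR(y)$ for all real $c$, and $0<\mathrm E\|R(N)\|^2<\infty$ for a standard normal vector $N$. Let $\mathsf Y,\mathsf Z_1,\dots,\mathsf Z_p$ be the data columns. Then the minimizer of $\mathrm E\|R(\mathsf Y)-\sum_\ell b_\ell R(\mathsf Z_\ell)\|^2$ is*
$$\beta_\ell^*=\beta_\ell\sum_{j\ \mathrm{odd}}\pi_j\rho_\ell^{j-1},$$
*where $\pi_j$ is the share of $\mathrm E\|R(N)\|^2$ carried by Hermite polynomials of degree $j$. Unless $R$ is linear almost everywhere, $0\le\beta_\ell^*/\beta_\ell<1$ whenever $\beta_\ell\ne0$.*

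## 3. Asymptotic results

The letters $c$ and $C$ denote positive constants that may change from line to line. We use the following assumptions.

**A1** $\epsilon$ and $\mathbf u$ have the same laws as $-\epsilon$ and $-\mathbf u$, and $\mathbf u$ has moments of all orders.

**A2** $|g(x)-g(x')|+\|\boldsymbol\phi(x)-\boldsymbol\phi(x')\|\le Cd(x,x')^\eta$ for some $\eta>0$. The operators may depend on $n$, provided that $C$ and $\eta$ do not.

**A3** $K$ is bounded, nonnegative and supported in $[0,1]$, and $h\to0$. There is a sequence $k$ with $k/\ln n\to\infty$ such that, for almost every $x$ under the law of $X$,
$$n\Pr\{d(x,X)\le h\}\le Ck,\qquad n\,\mathrm EK\{d(x,X)/h\}\ge ck.$$

**A4** $\psi$ and $\psi_1$ are odd, bounded and of class $C^5$, with positive first derivatives. Their derivatives of orders 1 to 5 stay bounded when multiplied by $1+|t|$. The map $\chi$ has bounded continuous derivatives of orders 1 to 4, and $A=\mathrm E\chi(\mathbf u)\mathbf u^\top$ is nonsingular.

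**A5** $\hat s_0,\dots,\hat s_p,\hat\sigma$ converge in probability to positive constants $s_0,\dots,s_p,\sigma_0$. In statements about the normal model, these limits are the standard deviations of Section 2.

**Remark 3.1.** Assumption A3 follows from H1–H3 and H5 of [6], with $k$ equal to $n$ times the concentration function; see (A.8) there. As in [6], the errors need no moments. We ask more than [6] of the smoothness of the scores and of the moments of $\mathbf u$. The scores $\tanh t$, $\arctan t$ and $t/\sqrt{1+t^2}$ satisfy A4, while the local median is not covered.

### 3.1. Expansion of the estimators

Let $u_0=\epsilon+\beta^\top\mathbf u$. The influence functions of the local estimators are
$$U_\ell=\frac{s_\ell\,\psi(u_\ell/s_\ell)}{\mathrm E\psi'(u_\ell/s_\ell)},\quad 0\le\ell\le p,\qquad \mathbf U=(U_1,\dots,U_p)^\top .$$
Set $D=U_0-\beta^\top\mathbf U$. For a linear smoother $D$ would equal $\epsilon$, so $D-\epsilon$ measures the failure of additivity. Put
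$$f(e)=\frac{\sigma_0\,\psi_1(e/\sigma_0)}{\mathrm E\psi_1'(\epsilon/\sigma_0)},\qquad Q=\mathrm E\nabla\chi(\mathbf u),\qquad \kappa(\beta,s_0)=\frac{\operatorname{cov}\{f'(\epsilon),\psi'(u_0/s_0)\}}{\mathrm E\psi'(u_0/s_0)} .$$
The curves enter through
$$\omega_1=\frac1n\sum_iw_{ii},\qquad \omega_2=\frac1n\sum_{i,j}w_{ij}^2,\qquad \bar g_i=\sum_jw_{ij}\{g(X_j)-g(X_i)\},$$
and through $\bar{\boldsymbol\phi}_i$, defined like $\bar g_i$. With probability tending to one, $\omega_1\le C/k$ and $c/k\le\omega_2\le C/k$. Finally, define
$$\xi_n=\frac{A^{-1}}n\sum_if(\epsilon_i)\chi(\mathbf u_i),\qquad \mu_n=\frac{A^{-1}Q}n\sum_i\bar g_i\bar{\boldsymbol\phi}_i,$$
$$b_n=A^{-1}\big[\omega_2\,Q\,\mathrm E(D\mathbf U)-\omega_1\mathrm E\{f'(\epsilon)D\chi(\mathbf u)\}\big],\tag{2}$$
$$J_n=\omega_1\kappa(0,\sigma_0)I_p+A^{-1}\mathrm E\big[\{\omega_1\chi(\mathbf u)-\omega_2Q\mathbf U\}(\mathbf u-\mathbf U)^\top\big].\tag{3}$$
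The sampling error $\xi_n$ and the smoothing bias $\mu_n=O(h^{2\eta})$ do not involve $\beta$.

**Theorem 3.1.** *Assume (1) and A1–A5. For each fixed $m\ge1$,*
$$\hat\beta^{(m)}-\beta=\xi_n+\mu_n+J_n^{m-1}b_n+o_{\mathbb P}\big(n^{-1/2}+h^{2\eta}+k^{-m}\big).$$
*For any integers $m_n\ge\ln n$,*
$$\hat\beta^{(m_n)}-\beta=\xi_n+\mu_n+o_{\mathbb P}\big(n^{-1/2}+h^{2\eta}\big).$$

Whenever the terms other than $\xi_n$ are $o_{\mathbb P}(n^{-1/2})$, we recover the limit law of [6]:
$$\sqrt n(\hat\beta^{(m)}-\beta)\xrightarrow{D}\mathcal N(0,B),\qquad B=\mathrm Ef^2(\epsilon)\;A^{-1}\mathrm E\{\chi(\mathbf u)\chi(\mathbf u)^\top\}A^{-1}.\tag{4}$$

### 3.2. Direction of the bias

To determine the sign of $b_n$ we take an $M$-estimator in Step 2.

**A6** $w_2\equiv1$, and $\psi'$ and $\psi_1'$ are strictly decreasing on $[0,\infty)$.

For $N\sim\mathcal N(0,1)$, let $\alpha_j$ be the coefficients of $\psi/\mathrm E\psi'(N)$ in the orthonormal Hermite basis. Then $\alpha_1=1$ and the even coefficients vanish. The sum $V=\sum_j\alpha_j^2$ is the reciprocal of the efficiency of the smoother at the normal law. Since $\psi$ is bounded, $V>1$.

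**Theorem 3.2.** *Assume (1) and A1–A6.*

(a) *In the normal model, $\kappa(\beta,s_0)\ge0$ and*
$$b_{n\ell}=-\beta_\ell\Big\{\omega_2\sum_{j\ge3}\alpha_j^2\,(1-\rho_\ell^{j-1})+\omega_1\kappa(\beta,s_0)\Big\},\tag{5}$$
$$J_n=\{\omega_2(V-1)+\omega_1\kappa(0,\sigma_0)\}I_p .$$
*The series in (5) lies between $(V-1)(1-\rho_\ell^2)$ and $V-1$.*

(b) *Let $K=\mathbf 1_{[0,1]}$, and let $\epsilon$ and $\mathbf u$ have any admissible laws with $|\epsilon|$ nonconstant. Fix $s_1,\dots,s_p,\sigma_0$ and confine $s_0$ to a compact subset of $(0,\infty)$. Then $J_n/\omega_1$ is a fixed matrix with positive eigenvalues, and there is $c>0$ such that $\beta^\top Ab_n\le-c\,\omega_1\|\beta\|^2$ whenever $\|\beta\|\le c$.*

Thus the efficiency lost by the smoother, which leaves no trace in $B$, reappears as shrinkage of the slopes. Along any ray of slopes with at least two nonzero coordinates, the $\rho_\ell^2$ stay away from 1. The bias (5) then grows linearly in $\|\beta\|$, while $B$ stays fixed.

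**Corollary 3.1.** *Assume (1), A1–A5 and $nh^{4\eta}\to0$, and fix $m$. Then (4) holds if $k^m/\sqrt n\to\infty$. This condition is also necessary in the setting of Theorem 3.2(a) with $\beta\ne0$, and in that of Theorem 3.2(b) with $0<\|\beta\|\le c$.*

**Remark 3.2.** Theorem 3.2 of [6] requires $\chi$ to be bounded. The weights $w_2(t)=(1+t^2/L^2)^{-1/2}$ meet its conditions on $w_2$, and ours. As $L\to\infty$, the coefficients of $\omega_1$ and $\omega_2$ in (2) and (3) converge to those for $w_2\equiv1$. For given $\beta$ and $m$, the necessity in Corollary 3.1 therefore persists when $L$ is large. Under our assumptions, the entropy factor in the bandwidth condition of [6] can be dropped, but the factor $\sqrt n$ cannot.

### 3.3. Rates of convergence

We say that the curves have *fractal order* $\nu$ if the two inequalities in A3 hold with $k=nh^\nu$ for all small $h$. Projection semi-metrics are the standard source of such behaviour; see Remark 3.3 of [6]. Put
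$$r_{n,m}=n^{-1/2}+n^{-2m\eta/(2\eta+m\nu)}.$$

**Theorem 3.3.** *Assume (1) and A1–A5, with curves of fractal order $\nu$, and fix $m$.*

(a) *If $h=n^{-m/(2\eta+m\nu)}$, then $\hat\beta^{(m)}-\beta=O_{\mathbb P}(r_{n,m})$, and (4) holds provided that*
$$\frac\eta\nu>\frac m{4m-2}.\tag{6}$$
*If $h=(\ln^2n/n)^{1/\nu}$ and $m_n\ge\ln n$, then $\hat\beta^{(m_n)}$ satisfies (4) provided that $\eta/\nu>1/4$.*

(b) *Suppose also that A6 holds, the model is normal, $\beta\ne0$, $\eta\le1$, and $X$ is uniform on the flat torus of dimension $\nu$. For every bandwidth sequence allowed by A3 there are operators $g_n,\boldsymbol\phi_n$ satisfying A2 such that, for any scale estimators satisfying A5,*
$$\liminf_n\Pr\{\|\hat\beta^{(m)}-\beta\|\ge c\,r_{n,m}\}>0 .$$
*If (6) fails, then (4) fails along this sequence.*

The thresholds in (6) are $1/2,\ 1/3,\ 3/10,\dots$, and they decrease to $1/4$. Part (b) concerns these estimators only and is not a minimax bound for the model.

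## 4. The published Monte Carlo study

The uncontaminated design in Section 4 of [6] is a normal model with $n=100$, $\beta=(-1,3)^\top$, $s_1=s_2=1$, $\boldsymbol\phi=0$ and $\sigma_0\approx0.015$. Table 2 of [6] reports the following median errors. The eight robust entries all point towards zero.

| | LS | MT | GM | LMS | LTS |
|---|---|---|---|---|---|
| $\hat\beta_1-\beta_1$ | 0.0000 | 0.0015 | 0.0011 | 0.0022 | 0.0031 |
| $\hat\beta_2-\beta_2$ | 0.0000 | −0.0005 | −0.0006 | −0.0005 | −0.0011 |

In this design $\rho_1^2\approx0.1$, $\rho_2^2\approx0.9$, and $\kappa(\beta,s_0)$ is negligible. The bisquare score with constant 4.685 has $\alpha_3^2\approx0.0517$ and $\alpha_5^2\approx0.0009$, so (5) gives
$$b_n\approx\omega_2\,(0.0474,\,-0.0160)^\top.$$
The smaller slope should thus have about three times the bias of the larger one.

The semi-metric equals $|a-a'|/\sqrt3$, where $a$ is a uniform coefficient of the curve. The median bandwidth of the $M$-estimator MT is 0.148. Ignoring boundary effects, the triweight kernel gives $\omega_2\approx0.816/(100\sqrt3\times0.148)\approx0.032$. Hence $b_n\approx(0.0015,-0.0005)^\top$, which is the MT column.

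This is only an illustration. The study uses redescending scores and data-driven bandwidths, which our theorems do not cover, and these two medians have a Monte Carlo error of about 0.0002.

## Appendix

**Proof of Proposition 2.1.** Let $R_j$ be the component of $R$ of Hermite degree $j$. As $R$ is odd, only odd degrees occur, and the independent vectors $R(\mathsf Z_\ell)$ are centred. The normal equations are therefore diagonal, with entries $s_\ell^2\,\mathrm E\|R(N)\|^2$. The standard normal vectors $\mathsf Y/s_0$ and $\mathsf Z_\ell/s_\ell$ have cross-covariance $\rho_\ell I_n$, so Mehler's formula gives
$$\mathrm E\langle R(\mathsf Y),R(\mathsf Z_\ell)\rangle=s_0s_\ell\sum_j\rho_\ell^j\,\mathrm E\|R_j(N)\|^2 .$$
This yields $\beta^*$. The last assertion holds because $|\rho_\ell|<1$, and $\pi_1=1$ only if $R$ is linear almost everywhere. □

**Notation for the remaining proofs.** By A3, Bernstein's inequality given $X_i$, and a union bound over $i$, the following holds with probability tending to one:
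$$w_{ij}\le C/k,\ \text{ and each row and column of }(w_{ij})\text{ has at most }Ck\text{ nonzero entries}.\tag{A.1}$$
This gives the stated bounds on $\omega_1$ and $\omega_2$, and also $\sum_iw_{ij}\le C$. We condition on curves satisfying (A.1). All bounds below are uniform over such curves. Note also that $k\le Cn$.

We now regard $\theta=(\gamma,s_0,\dots,s_p,\sigma)$ as a free variable in the box $\Theta=[-T,T]^p\times[1/T,T]^{p+2}$. Here $T>\|\beta\|+1$ is so large that the limits in A5 lie in $(1/T,T)$. The objects of Section 3.1 are taken with $\gamma$ and $\sigma$ in place of $\beta$ and $\sigma_0$, and we write $b_n(\theta)$ and $\xi_n(\sigma)$.

Let $\delta=h^\eta\le1$, $\phi_0=g+\gamma^\top\boldsymbol\phi$ and $u_{j0}=\epsilon_j+\gamma^\top\mathbf u_j$. For an auxiliary parameter $t\in[-1,1]$ and $0\le\ell\le p$, define
$$y_{ij\ell}=u_{j\ell}+\frac t\delta\{\phi_\ell(X_j)-\phi_\ell(X_i)\},\qquad \Lambda_{i\ell}(a)=\sum_jw_{ij}\,s_\ell\,\psi\Big(\frac{y_{ij\ell}-a}{s_\ell}\Big).$$
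By A2, $|y_{ij\ell}-u_{j\ell}|\le C|t|$ whenever $w_{ij}\neq0$. Let $a_{i\ell}$ be the root of $\Lambda_{i\ell}$, let $\mathbf a_i=(a_{i1},\dots,a_{ip})^\top$, and put
$$\zeta_i=(\epsilon_i,\mathbf u_i),\qquad v_i=(a_{i0}-\gamma^\top\mathbf a_i,\ \mathbf a_i),\qquad W_i=(D_i,\mathbf U_i),$$
$$\Psi(e,\mathbf u)=f(e)\chi(\mathbf u),\qquad S_i=\Psi(\zeta_i-v_i),\qquad \tau=|t|+k^{-1/2}.$$
For $t=\delta$, $S_i$ is the $i$th term of the equation in Step 2, normalized and evaluated at $\gamma$, when the responses are $\gamma^\top\mathbf Z_j+g(X_j)+\epsilon_j$. By A1 and A4, $\mathrm EW_i=0$ and $\mathrm E\nabla\Psi(\zeta_i)=0$. The first two derivatives of $\Psi$ are bounded by $C(1+\|\mathbf u\|)$.

Choose $M$ with $\Pr(\|\zeta_1\|\le M)\ge0.9$, and let
$$\mathcal E=\Big\{\sum_jw_{ij}\mathbf 1(\|\zeta_j\|\le M)\ge3/4\ \text{ for all }i\Big\}.$$
By Hoeffding's inequality, $\Pr(\mathcal E^c)\le ne^{-ck}$, which is eventually smaller than every negative power of $n$.

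A superscript $[j]$ means that $\zeta_j$ is replaced by an independent copy. We write $F=O_*(x)$ if $\|F\mathbf 1_{\mathcal E}\|_q\le C_qx$ for all $q<\infty$, uniformly in the indices, $n$, $\theta$ and $t$. If $F$ involves the copy of $\zeta_j$, the indicator is that of $\mathcal E\cap\mathcal E^{[j]}$. By Hölder's inequality, inserting or removing one of these indicators next to a variable with polynomially bounded moments costs less than every negative power of $n$.

Burkholder's inequality for the Doob martingale, followed by those of Minkowski and Jensen, gives
$$\|F-\mathrm EF\|_q^2\le C_q\sum_j\|F-F^{[j]}\|_q^2,\qquad q\ge2.\tag{A.2}$$
In particular, a sum of independent centred variables with bounded moments, weighted by a row or a column of $(w_{ij})$, is $O_*(k^{-1/2})$.

**Lemma A.1.**

(a) *On $\mathcal E$, $\|v_i\|\le C$. The first derivatives of $v_i$ in $\theta$, and its derivatives up to order four in $(\gamma,t)$, are $O_*(1)$, even after taking suprema over $(\theta,t)$.*

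(b) *$v_i=O_*(\tau)$, and $v_i=\sum_jw_{ij}W_j+(t/\delta)(\bar g_i,\bar{\boldsymbol\phi}_i)+O_*(\tau^2)$.*

(c) *$v_i-v_i^{[j]}=w_{ij}\{W_j-W_j^{[j]}+O_*(\tau)\}$, and $\nabla_\theta v_i-\nabla_\theta v_i^{[j]}=O_*(w_{ij})$.*

**Proof.** It suffices to treat each $a=a_{i\ell}$. Write $\Lambda=\Lambda_{i\ell}$ and $s=s_\ell$.

(a) On $\mathcal E$, values $y_{ij\ell}$ of total weight at least $3/4$ lie in a fixed interval $[-M',M']$. Choose $M''$ with $3\psi\{(M''-M')/T\}>\|\psi\|_\infty$. Then $\Lambda(M'')<0<\Lambda(-M'')$, so $|a|\le M''$. Since $\psi'>0$, we also have $-\Lambda'\ge c$ on $[-M'',M'']$. Implicit differentiation and A4 now bound the stated derivatives by a polynomial in $\sum_jw_{ij}(1+\|\mathbf u_j\|)^4$, whose moments are bounded.

(b) We have $|a|\le|\Lambda(0)|/c=O_*(\tau)$. Taylor's formula gives
$$0=\sum_jw_{ij}\,s\psi(u_{j\ell}/s)+\sum_jw_{ij}\psi'(u_{j\ell}/s)(y_{ij\ell}-u_{j\ell}-a)+O_*(\tau^2).$$
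The differences $y_{ij\ell}-u_{j\ell}$ are deterministic. Replacing each $\psi'(u_{j\ell}/s)$ by its mean therefore costs $O_*(k^{-1/2}\tau)$. Solving for $a$ proves the expansion.

(c) The functions $\Lambda$ and $\Lambda^{[j]}$ differ in one term. Hence
$$\Lambda(a^{[j]})=w_{ij}\big\{s\psi(u_{j\ell}/s)-s\psi(u^{[j]}_{j\ell}/s)+O_*(\tau)\big\}.$$
The left side also equals $-\Lambda'(\tilde a)(a-a^{[j]})$ at an intermediate point $\tilde a$. There $-\Lambda'(\tilde a)\ge c$ and $-\Lambda'(\tilde a)=\mathrm E\psi'(u_\ell/s)+O_*(\tau)$. This proves the first claim.

For the second, use $\nabla_\theta a=-\nabla_\theta\Lambda(a)/\Lambda'(a)$. Replacing the $j$th term changes the numerator and denominator by $O_*(w_{ij})$. So does moving $a$ to $a^{[j]}$, since $\Lambda''$ and $\nabla_\theta\Lambda'$ are $O_*(1)$ uniformly in $a$. Both denominators are bounded away from zero. □

The next lemma is what makes iteration work. Its remainder vanishes with $\gamma$, apart from a term smaller than the smoothing bias. A remainder equal to a fixed power of $1/k$ would not suffice.

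**Lemma A.2.** *For $t=\delta$, uniformly on $\Theta$,*
$$\frac1n\sum_i\mathrm E(S_i\mathbf 1_{\mathcal E})=A\{b_n(\theta)+\mu_n\}+O(\|\gamma\|k^{-9/8})+o(\delta^2).$$

**Proof.** We first let $t$ be arbitrary. By Lemma A.1(b) and (c),
$$S_i=\Psi(\zeta_i-v_i^{[i]})-w_{ii}\nabla\Psi(\zeta_i)(W_i-W_i^{[i]})+O_*(\tau/k).$$
By independence and $\mathrm Ef(\epsilon)=0$, the second term has mean $-w_{ii}\mathrm E\{f'(\epsilon)D\chi(\mathbf u)\}$. For the first term, note that for a bounded deterministic $v=(e,\mathbf a)$,
$$\mathrm E\Psi(\zeta_i-v)=\mathrm Ef(\epsilon-e)\,\mathrm E\chi(\mathbf u-\mathbf a)=e\,Q\mathbf a+O(\|v\|^3).$$
Both $v_i^{[i]}$ and $\mathcal E^{[i]}$ are independent of $\zeta_i$. By Lemma A.1(b), the first term thus contributes
$$\sum_jw_{ij}^2\,Q\,\mathrm E(D\mathbf U)+(t/\delta)^2\,\bar g_i\,Q\bar{\boldsymbol\phi}_i+O(\tau^3).$$
Consequently, for fixed scales,
$$H(\gamma,t):=\frac1n\sum_i\mathrm E(S_i\mathbf 1_{\mathcal E})-A\{b_n(\theta)+(t/\delta)^2\mu_n\}=O\{(|t|+k^{-1/2})^3\}.\tag{A.3}$$
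By A4 and Lemma A.1(a), the derivatives of $H$ up to order four are bounded uniformly in $n$ and the scales. We improve (A.3) by means of two symmetries, each of which preserves $\mathcal E$ and the law of the $\zeta_j$.

First, at $\gamma=0$ and $t=0$, changing the sign of all the $\epsilon_j$ changes the sign of $S_i$. Moreover, $b_n(\theta)=0$ at $\gamma=0$, where $D$ depends on $\epsilon$ alone. Hence $H(0,0)=0$. On an interval of length at least 2, the Landau–Kolmogorov inequality reads
$$\|F'\|_\infty\le C\big(\|F\|_\infty+\|F\|_\infty^{3/4}\|F^{(4)}\|_\infty^{1/4}\big).$$
Apply it along lines through the origin to $H(\cdot,0)$, which is $O(k^{-3/2})$ by (A.3). We obtain $\|H(\gamma,0)\|\le C\|\gamma\|k^{-9/8}$.

Second, changing the sign of $t$ and of all the $\zeta_j$ leaves $S_i$ unchanged. Hence $H$ is even in $t$, and
$$H(\gamma,t)-H(\gamma,0)=\tfrac12\partial_t^2H(\gamma,0)\,t^2+O(t^4).$$
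Taking $t=k^{-1/2}$ and using (A.3) shows that $\partial_t^2H(\gamma,0)=O(k^{-1/2})$. Taking $t=\delta$ then gives $H(\gamma,\delta)-H(\gamma,0)=o(\delta^2)$. □

From now on $t=\delta$, so that $\tau\to0$. We use the following consequence of Morrey's inequality. Let $F_n$ be $C^1$ random functions on $\Theta$, with $\sup_\theta\|\nabla F_n(\theta)\|_q\le C$ for $q=2\dim\Theta$. Then their Hölder seminorms of order $1/2$ are bounded in $L^q$. Approximation by a finite grid shows that, for such functions,
$$\sup_\theta\|F_n(\theta)\|_2\to0\quad\Longrightarrow\quad\big\|\sup_\theta|F_n(\theta)|\big\|_2\to0.\tag{A.4}$$

**Lemma A.3.** *Let $G_n(\theta)=n^{-1/2}\sum_i\{S_i-\Psi(\zeta_i)\}\mathbf 1_{\mathcal E}$. Then $\sup_\theta\|G_n-\mathrm EG_n\|\to0$ in probability.*

**Proof.** Replace $\zeta_j$ by its copy. The $j$th summand is $O_*(\tau)$ both before and after the replacement. By Lemma A.1(b) and (c) and the bound on column sums, the other summands change in total by
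$$-\Big\{\sum_{i\ne j}w_{ij}\nabla\Psi(\zeta_i)\Big\}(W_j-W_j^{[j]})+O_*(\tau).$$
The sum in braces has independent centred terms, so this change is also $O_*(\tau)$. By (A.2), $\sup_\theta\|G_n-\mathrm EG_n\|_2=O(\tau)$.

By Lemma A.1(a) and (c), the $\theta$-gradient of the $i$th summand changes by $O_*(w_{ij})$ if $i\ne j$, and by $O_*(1)$ if $i=j$. Hence (A.2) gives $\sup_\theta\|\nabla G_n-\mathrm E\nabla G_n\|_q\le C_q$, and (A.4) applies. □

**Proof of Theorem 3.1.** Let $\gamma+x_n(\theta)$ be the output of Steps 1 and 2 when the responses have slope $\gamma$ and the scales are those in $\theta$. Then $x_n(\theta)$ is a root of
$$L_n(x)=\frac1n\sum_if(\epsilon_i-a_{i0}+\gamma^\top\mathbf a_i-x^\top\hat{\mathbf u}_i)\,\chi(\hat{\mathbf u}_i),\qquad \hat{\mathbf u}_i=\mathbf u_i-\mathbf a_i .$$
We have $L_n(0)=n^{-1}\sum_iS_i$, and $\mathrm E\{\Psi(\zeta_i)\mathbf 1_{\mathcal E}\}=0$ by symmetry. Lemmas A.2 and A.3 give, uniformly on $\Theta$,
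$$A^{-1}L_n(0)=\xi_n(\sigma)+\mu_n+b_n(\theta)+O(\|\gamma\|k^{-9/8})+o_{\mathbb P}(n^{-1/2}+\delta^2).$$
The process $\sqrt n\,\xi_n(\sigma)$ and its derivative are normalized sums of centred variables with bounded moments. By Morrey's inequality, the process is uniformly bounded and equicontinuous in probability. Also, $kb_n(\theta)$ is a combination, with bounded coefficients, of two fixed $C^1$ functions that vanish at $\gamma=0$. Hence $\|b_n(\theta)\|\le C\|\gamma\|/k$, and $L_n(0)=o_{\mathbb P}(1)$ uniformly.

Since $f'>0$ and $w_2\ge0$, the map $-L_n$ is the gradient of a convex function. On $\mathcal E$, its Jacobian differs from $n^{-1}\sum_if'(\epsilon_i)\chi(\mathbf u_i)\mathbf u_i^\top$ by at most
$$\frac Cn\sum_i(1+\|\mathbf u_i\|)^3(\|v_i\|+\|x\|).$$
The former average converges to the positive definite matrix $A$, uniformly in $\sigma$. By Lemma A.1 and (A.4), $\sup_\theta\|v_i\|\mathbf 1_{\mathcal E}\to0$ in $L^2$, uniformly in $i$. The Jacobian is therefore $A+o_{\mathbb P}(1)+O_{\mathbb P}(1)\|x\|$, uniformly on $\Theta$.

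By convexity, with probability tending to one the root exists and is unique for all $\theta$, and it equals $\{A+o_{\mathbb P}(1)\}^{-1}L_n(0)$. Thus
$$x_n(\theta)=\xi_n(\sigma)+\mu_n+b_n(\theta)+o_{\mathbb P}(1)\big(n^{-1/2}+\delta^2+\|\gamma\|/k\big),\tag{A.5}$$
where the $o_{\mathbb P}(1)$ is uniform on $\Theta$. We may therefore insert a random $\theta$. By A5 and equicontinuity, $\xi_n(\hat\sigma)=\xi_n+o_{\mathbb P}(n^{-1/2})$.

Let $e_m=\hat\beta^{(m)}-\beta$ and $e_0=-\beta$. The responses of pass $m+1$ have slope $\gamma=-e_m$. So $e_{m+1}=x_n(\theta)$ at this $\gamma$ and the estimated scales. For $m=0$, (A.5) and A5 give the expansion of $e_1$.

For later passes we differentiate (2) at $\gamma=0$. Since $\mathrm E\mathbf u=0$, the denominator of $U_0$ has zero gradient there, and
$$\nabla_\gamma D\big|_{\gamma=0}=\frac{\psi'(\epsilon/s_0)}{\mathrm E\psi'(\epsilon/s_0)}\,\mathbf u-\mathbf U .$$
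Using the independence of $\epsilon$ and $\mathbf u$, we find
$$-\partial_\gamma b_n\big|_{\gamma=0}=\omega_1\kappa(0,s_0)I_p+A^{-1}\mathrm E\big[\{\omega_1\chi(\mathbf u)-\omega_2Q\mathbf U\}(\mathbf u-\mathbf U)^\top\big].\tag{A.6}$$
At the limiting scales of the later passes, this matrix is $J_n$. If $e_m=o_{\mathbb P}(1)$, then (A.5) becomes
$$e_{m+1}=\xi_n+\mu_n+J_ne_m+o_{\mathbb P}(1)\big(n^{-1/2}+\delta^2+\|e_m\|/k\big).$$
Since $J_n=O(1/k)$, the first assertion follows by induction.

For the second, (A.5) provides a single variable $\Delta_n=o_{\mathbb P}(n^{-1/2}+\delta^2)$ such that, with probability tending to one,
$$\|e_{m+1}-\xi_n-\mu_n\|\le\Delta_n+C\|e_m\|/k\tag{A.7}$$
for every $m$ with $\|e_m\|\le T$. By induction, with probability tending to one all the $e_m$ stay in this ball and satisfy
$$\|e_m\|\le2(\|\xi_n+\mu_n\|+\Delta_n)+(C/k)^m\|\beta\| .$$
Insert this bound in (A.7), and note that $(C/k)^{m_n}\le1/n$ for large $n$. □

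**Proof of Theorem 3.2.** (a) Here $Q=I_p$ and $A=\operatorname{diag}(s_\ell^2)$. Mehler's formula and the independence of the coordinates give
$$\mathrm E(U_0U_\ell)=\beta_\ell s_\ell^2\sum_j\alpha_j^2\rho_\ell^{j-1},\qquad \mathrm E(\mathbf U\mathbf U^\top)=VA.$$
Hence $\mathrm E(DU_\ell)=-\beta_\ell s_\ell^2\sum_{j\ge3}\alpha_j^2(1-\rho_\ell^{j-1})$. Gaussian integration by parts in $u_\ell$ gives
$$\mathrm E\{f'(\epsilon)Du_\ell\}=\beta_\ell s_\ell^2\,\frac{\mathrm E[f'(\epsilon)\{\psi'(u_0/s_0)-\psi'(u_\ell/s_\ell)\}]}{\mathrm E\psi'(N)}=\beta_\ell s_\ell^2\,\kappa(\beta,s_0).$$
This proves (5). Integration by parts also gives $\mathrm E(\mathbf u\mathbf U^\top)=A$, and the formula for $J_n$ follows from (3). The bounds on the series hold termwise.

Šidák's inequality [16] states that $\Pr(|N_1|\le a,|N_2|\le b)\ge\Pr(|N_1|\le a)\Pr(|N_2|\le b)$ for every centred normal pair. By A6, $f'$ and $\psi'$ are mixtures of indicators of symmetric intervals. Hence $\kappa\ge0$.

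(b) The uniform kernel has $w_{ii}=\sum_jw_{ij}^2$, so $\omega_1=\omega_2$. The matrix (A.6) becomes
$$\omega_1\big[\kappa(0,s_0)I_p+A^{-1}\mathrm E(\mathbf u-\mathbf U)(\mathbf u-\mathbf U)^\top\big].$$
Both $f'(\epsilon)$ and $\psi'(\epsilon/s_0)$ are strictly decreasing functions of the nonconstant variable $|\epsilon|$. So $\kappa(0,s_0)$ is positive, and by continuity it is bounded away from zero on compact sets. This proves the claim on $J_n$. Taylor's formula gives
$$\beta^\top Ab_n\le-\omega_1\{\kappa(0,s_0)\,\beta^\top A\beta-C\|\beta\|^3\},$$
which proves the other claim. □

**Proof of Corollary 3.1.** Sufficiency follows from Theorem 3.1 and the central limit theorem.

For necessity, Theorem 3.2 shows that, with probability tending to one, some fixed coordinate of $J_n^{m-1}b_n$ has a fixed sign and modulus at least $ck^{-m}$. In case (b), this holds because the vector equals $\omega_1^m$ times a fixed nonzero vector. Say that coordinate $\ell$ is negative, the other case being symmetric. Then, with probability tending to one,
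$$\sqrt n\,e_{m\ell}\le\sqrt n\,\xi_{n\ell}-c\sqrt n\,k^{-m}+o_{\mathbb P}(1).$$
Along any subsequence on which $\sqrt n\,k^{-m}$ stays away from zero, $\liminf\Pr(e_{m\ell}<0)>1/2$. This contradicts (4). □

**Proof of Theorem 3.3.** (a) The first bandwidth gives $k^{-m}=h^{2\eta}=n^{-2m\eta/(2\eta+m\nu)}$, which is $o(n^{-1/2})$ exactly under (6). The second gives $k=\ln^2n$, and $h^{2\eta}=o(n^{-1/2})$ when $\eta/\nu>1/4$. Apply Theorem 3.1.

(b) Suppose that $\beta_\ell>0$; if $\beta_\ell<0$, reverse the sign of $g$ below. Let $N_h=\lfloor1/(4h)\rfloor$ and take
$$\phi_\ell(x)=c_0h^\eta\cos(2\pi N_hx_1),\qquad g=-\phi_\ell,$$
with the other coordinates of $\boldsymbol\phi$ equal to zero. Since $\eta\le1$, we have $|\phi_\ell(x)-\phi_\ell(x')|\le2c_0d(x,x')^\eta$, so A2 holds.

Apply Bernstein's inequality to the numerator and denominator of the kernel average. Uniformly in $i$,
$$\bar\phi_{i\ell}=-(1-\lambda)\phi_\ell(X_i)+o_{\mathbb P}(h^\eta),\qquad \lambda=\frac{\int K(\|y\|)\cos(\pi y_1/2)\,dy}{\int K(\|y\|)\,dy}<1 .$$
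Therefore
$$\mu_{n\ell}=-\frac1{ns_\ell^2}\sum_i\bar\phi_{i\ell}^2=-\Big\{\frac{(1-\lambda)^2c_0^2}{2s_\ell^2}+o_{\mathbb P}(1)\Big\}h^{2\eta}.$$
By Theorem 3.2(a), coordinate $\ell$ of $J_n^{m-1}b_n$ has the same sign and exact order $k^{-m}$. Theorem 3.1 now gives, with probability tending to one,
$$e_{m\ell}\le\xi_{n\ell}-c\{(nh^\nu)^{-m}+h^{2\eta}\}+o_{\mathbb P}(n^{-1/2}).$$
For every $h$, the expression in braces is at least $n^{-2m\eta/(2\eta+m\nu)}$. The variable $\sqrt n\,\xi_{n\ell}$ has a nondegenerate centred normal limit, which proves the lower bound. If (6) fails, the expression in braces is at least $n^{-1/2}$, and (4) fails as in the proof of Corollary 3.1. □
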